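# Stable Credence Needs Tests: Which Learning Methods Can a Bayesian Follow?

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin (2022) justifies enumerative induction as a necessary means to converging to the truth almost everywhere, stably, and on a maximal domain. He does so both for qualitative learning methods and for Bayesian priors. I ask whether these two kinds of inquirer can always achieve the same ideals. They cannot, and I determine the difference exactly. For Borel hypotheses, an almost everywhere convergent method gives the beliefs of a stable prior if and only if it is consistent, stable, *severe*, and *balanced*. The last two conditions are combinatorial. One consequence is that, if a bird is recognized as a raven one step before its color is seen, no stable prior ever makes it more likely than not that all ravens are black. I also characterize when fine-graining the hypotheses lets a prior combine stability with maximality, which answers the Bayesian version of an open question of Lin's. Finally, when only finitely many data are possible at each stage, updating in suitable batches always closes the gap.

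Keywords: Learning Theory, Bayesian Epistemology, Stability, Enumerative Induction, Representation Theorem, Porosity.

## 1 Introduction

An inquirer can respond to data by conjecturing a hypothesis, or by conditionalizing a prior. It is natural to expect the second inquirer to be able to do whatever the first can.

Earlier work supports this expectation for ideal agents. Juhl (1993) shows, for a general class of problems, that a problem solvable in the limit is solvable by conditionalizing a suitable prior. The contrary results there and in Osherson, Stob, and Weinstein (1988) concern computationally bounded agents. Baltag, Gierasimczuk, and Smets (2015) prove a similar universality theorem for AGM conditioning. Lin (2022) introduces finer modes of convergence and gives his results Bayesian counterparts.[1] In particular, the highest of his ideals that a method can achieve for the raven problem is achieved by a prior too.

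One of those modes is *stability*. A stable method never gives up a true conjecture. A stable prior, once it gives the truth more than one half, never lowers that credence and takes it to one in the limit. So a stable prior yields a stable method, which conjectures whichever hypothesis is more likely than not. My question concerns the other direction:

> (The Representation Question) Which stable methods arise in this way from stable priors? Are there enough of them to achieve every ideal that methods can achieve?

The closest representation theorems I know are those of Shmaya and Yariv (2016), for guesses at the most probable alternative along a finite tree of signals, and Mierzewski (2025), for the revisions generated by Leitgeb's acceptance rule on finite spaces. Neither requires credence to converge to the truth or to move monotonically toward it. Lin proves that a stable, almost everywhere convergent prior obeys a form of Ockham's razor, and that the converse fails (his theorem B.9). I give necessary and sufficient conditions on the beliefs of such a prior.

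Section 2 describes the results informally, and sections 3–6 state them precisely. The longer proofs are in appendix A, and further examples are in appendix B. Defined terms appear in **boldface**.

[1] References to Lin's numbered results follow the manuscript version with appendices A–D.

## 2 Informal Sketch of the Results

Current credence is an average of the credences one might have next. Suppose that a stable Bayesian believes $h$, and that no possible next datum refutes $h$. Then no next datum may lower her credence in $h$, so none can raise it. She makes progress only at moments when $h$ faces immediate refutation. Hence she may believe a refutable hypothesis only if its truth guarantees that such a moment will come. This is *severity*.

Averaging also constrains suspension of judgment. If the next datum could make her believe $h$, something must offset that prospect, or she would believe $h$ already. *Balance* lists the three things that can offset it.

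The main result, theorem 4.4, says that these are the only obstacles. It has three applications.

1. (Ravens) The Bayesian justification of enumerative induction depends on species and color being reported together. The qualitative justification does not (theorem 5.2).

2. (Fine-Graining) If hypotheses may be subdivided, the difference between methods and priors becomes geometric. Where a method can handle nowhere dense sets, a prior needs porous ones (theorem 6.2).

3. (Batching) With finitely many possible data at each stage, a Bayesian who looks at the data seldom enough can match any stable, almost everywhere convergent method (theorem 6.4).

## 3 Preliminaries: Methods and Priors

The framework is Lin's.

**Definition 3.1.** A **problem** consists of a set $\mathcal H$ of hypotheses, a set $\mathcal E$ of finite data sequences, and a nonempty set $\mathcal S$ of **states** $(h,x)$. Here $h$ is the true hypothesis and $x$ is an infinite data **stream** whose initial segments $x|n$ lie in $\mathcal E$.

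A **node** is a nonempty member of $\mathcal E$. I assume that there are countably many nodes and that each occurs in some state, since otherwise there are no priors in the sense below. Hypotheses true in no state are discarded.

Write $\sigma\preceq\tau$ if $\tau$ extends or equals $\sigma$. A **child** is an extension by one datum. Put
$$X_h=\{x:(h,x)\in\mathcal S\},\qquad X=\bigcup_h X_h .$$
The sets $X_h$ may overlap. The **cylinders** $[\sigma]=\{x\in X:x\text{ extends }\sigma\}$ generate the topology of $X$. A node $\sigma$ is **compatible** with $h$ if $[\sigma]$ meets $X_h$. A **rival** of $h$ is any other hypothesis. A **fine-graining** of the problem partitions each $X_h$ into nonempty cells and treats each cell as a separate hypothesis.

**Definition 3.2.** A **method** $M$ maps nodes to $\mathcal H\cup\{?\}$. A node with output $?$ is **silent**. The method is **consistent** if it outputs only hypotheses compatible with its input.

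A **prior** $P$ is a countably additive probability measure on the $\sigma$-algebra over $\mathcal S$ generated by hypotheses and nodes, with $P(\sigma)>0$ for every node.

The **domain** of $M$ is the set of states $(h,x)$ with $M(x|n)=h$ for all large $n$. The domain of $P$ is the set of states with $P(h\mid x|n)\to1$. Convergence is

- **everywhere** if the domain is $\mathcal S$;
- **almost everywhere** if, for each $h$, the streams $x\in X_h$ with $(h,x)$ outside the domain form a nowhere dense subset of $X_h$;
- **maximal** if no method (respectively, no prior) has a strictly larger domain.

**Definition 3.3.** A method is **stable** if $M(\sigma)=h$ implies $M(\tau)=h$ for every $\tau\succeq\sigma$ compatible with $h$. A prior is **stable** if, whenever $P(h\mid\sigma)>1/2$ and $x\in X_h\cap[\sigma]$, the sequence $P(h\mid x|n)$, $n\ge|\sigma|$, is nondecreasing and tends to $1$.

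The **belief method** $M_P$ outputs $h$ at $\sigma$ if $P(h\mid\sigma)>1/2$, and is silent if there is no such $h$. It is consistent, and its domain includes that of $P$. If $P$ is stable, then $M_P$ is stable and the two domains are equal.

I will use the following result (Lin's lemma C.3).

**Lemma 3.4 (Forcing).** *If $M$ converges almost everywhere and $\sigma$ is compatible with $h$, then $M(\tau)=h$ for some $\tau\succeq\sigma$ compatible with $h$.*

In particular, almost everywhere convergence requires $\mathcal H$ to be countable.

When stability is not required, priors are as good as methods. The next proposition adapts Juhl's result to partial domains and is proved in appendix A.4.

**Proposition 3.5.** *The domain of any method is included in the domain of some prior. A method or prior is maximal if and only if its domain contains a state with stream $x$ for every $x\in X$.*

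## 4 Two Conditions: "Severe" and "Balanced"

**Definition 4.1.** Let $\sigma$ be compatible with $h$. Say that $h$ is **refutable** at $\sigma$ if some extension of $\sigma$ is incompatible with $h$. Say that $\sigma$ **tests** $h$ if some *child* of $\sigma$ is incompatible with $h$.

A consistent method $M$ is **severe** if, whenever $M(\sigma)=h$ and $h$ is refutable at $\sigma$, every $x\in X_h\cap[\sigma]$ has an initial segment of length at least $|\sigma|$ that tests $h$.[2]

**Lemma 4.2.** *Let $P$ be stable. If $P(h\mid\sigma)>1/2$ and $\sigma$ does not test $h$, then $P(h\mid\tau)=P(h\mid\sigma)$ for every child $\tau$ of $\sigma$. Consequently, $M_P$ is severe.*

*Proof.* Every child $\tau$ is compatible with $h$, so $P(h\mid\tau)\ge P(h\mid\sigma)$. But $P(h\mid\sigma)$ is an average of these numbers with positive weights. So equality holds throughout.

Now suppose that some $x\in X_h\cap[\sigma]$ has no test of $h$ from $\sigma$ on. Credence in $h$ is then constant along $x$ from $\sigma$ on and tends to $1$, so $P(h\mid\sigma)=1$. Since every node has positive probability, $h$ is not refutable at $\sigma$. □

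For a silent node $\sigma$, let $U(\sigma)$ be the set of $\tau\succeq\sigma$ such that all nodes from $\sigma$ to $\tau$, inclusive, are silent.

**Definition 4.3.** A method $M$ is **balanced** if, whenever $\sigma$ is silent and $M$ outputs $h$ at a child of $\sigma$, at least one of the following holds.

- (B1) $M$ outputs a rival of $h$ at another child of $\sigma$.
- (B2) Some $\tau\in U(\sigma)$ is compatible with two distinct rivals of $h$, and $M$ outputs a rival of $h$ at a child of $\tau$.
- (B3) Some stream through $\sigma$, silent from $\sigma$ on, lies in $X_g\cap X_{g'}$ for two distinct rivals $g,g'$ of $h$.

With only two hypotheses, balance reduces to (B1). A method that is never silent is trivially balanced.

Here is the main result.

**Theorem 4.4 (Representation Theorem).** *Let $M$ be a method that converges almost everywhere or is never silent.*

1. *If $M$ is consistent, stable, severe, and balanced, then $M=M_P$ for some stable prior $P$.*
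2. *The converse holds, provided that every $X_h$ is Borel in $X$ or that $M$ is maximal.*

The proof occupies appendices A.1–A.3. For almost everywhere convergent methods, stability is equivalent to Lin's tenacious razor (his theorem A.3). So severity and balance are exactly what Bayesian stability demands of consistent belief beyond that razor.

Together with proposition 3.5, the theorem gives:

**Corollary 4.5.** *Suppose that every $X_h$ is Borel, and consider any of the modes "almost everywhere", "almost everywhere and maximal", and "everywhere". Some prior achieves it if and only if some method does. Some stable prior achieves it if and only if some consistent, stable, severe, and balanced method does.*

[2] The name alludes to Popper (1959). No statistical measure of severity is intended.

## 5 The Ravens Again

**Example 5.1.** In the **two-step raven problem**, the data are `0` (a nonraven), `r` (a raven whose color is not yet seen), `+` (it is black), and `-` (it is not). The streams are the infinite concatenations of the blocks `0`, `r+`, and `r-`. The question is whether all ravens are black. The set $X_{\rm Yes}$ consists of the streams without `-`. The set $X_{\rm No}$ consists of all streams, since a nonblack raven might go unobserved.

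Deleting each `r` turns this into Lin's hard raven problem, by a homeomorphism that preserves both hypotheses. Let $M^*$ output No if `-` has occurred, and Yes otherwise. It is stable and maximal. It converges almost everywhere, because the streams without `-` are nowhere dense in $X_{\rm No}$.

**Theorem 5.2.** *In the two-step raven problem:*

1. *No stable prior gives Yes more than $1/2$ at any node. Every stable, maximal prior converges to certainty in No on every stream.*
2. *No fine-graining has a stable prior that converges almost everywhere.*
3. *Suppose that the streams with only finitely many ravens are removed. Then some prior is stable, maximal, and almost everywhere convergent. For every stable prior, once Yes has more than $1/2$, a nonraven leaves its probability unchanged and a black raven strictly raises it.*

*Proof.* (1) Suppose that $P$ is stable and $M_P(\sigma)=\mathrm{Yes}$. Appending `+` if necessary, assume that $\sigma$ ends a block. Yes is refutable at $\sigma$, but no node $\sigma0^n$ tests it. This contradicts lemma 4.2. The second claim follows by proposition 3.5.

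(2) Suppose that $P$ is such a prior. There are countably many cells, and $X_{\rm Yes}$ is compact. By the Baire category theorem, some cell $h$ of Yes is dense in a nonempty set $X_{\rm Yes}\cap[\sigma]$. So the extensions of $\sigma$ compatible with $h$ are exactly those without `-`.

By forcing and stability, $M_P$ outputs $h$ at some $\tau\succeq\sigma$ that ends a block, and at all extensions of $\tau$ without `-`. Let $g$ be the cell of Yes containing $\tau0^\omega$. By forcing, $g$ is output at one of those extensions, so $g=h$. Then $\tau0^\omega$ witnesses a failure of severity, contradicting lemma 4.2.

(3) Every stream in $X_{\rm Yes}$ now tests Yes infinitely often, and No is never refutable. So $M^*$ is severe. It is still stable, maximal, and almost everywhere convergent, and it is consistent and never silent. Theorem 4.4 supplies the prior.

If $P$ is stable, $\sigma$ ends a block, and $P(\mathrm{Yes}\mid\sigma)>1/2$, then lemma 4.2 gives
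$$P(\mathrm{Yes}\mid\sigma0)=P(\mathrm{Yes}\mid\sigma r)=P(\mathrm{Yes}\mid\sigma).$$
A subsequent `+` eliminates an alternative that has positive probability and refutes Yes, so it raises the probability of Yes. □

Thus, in the two-step problem, the highest mode in Lin's lattice that a prior can achieve is "almost everywhere and maximal". That mode permits counterinduction. To see this, change $M^*$ to output No on the initial segments of the stream consisting solely of black ravens. The result is still almost everywhere convergent and maximal, and by proposition 3.5 some prior has the same domain.

Part 3 restores stability, but only with the empirical presupposition that ravens will keep turning up. The idea that a nonraven's relevance depends on how it is observed is old (Horwich 1982; Godfrey-Smith 2003). Here its exact irrelevance follows from stability, with no assumption about likelihoods.

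## 6 Two Remedies: Fine-Graining and Batching

Lin asks whether stability and maximality can be separately achievable, yet jointly unachievable under every fine-graining (his appendix D.5). For priors, the answer turns on the following notion.

**Definition 6.1.** A set $C\subseteq X$ is **porous** if, for every $x\in C$, infinitely many $x|n$ have a child $\tau$ with $[\tau]\cap C=\varnothing$.

A nowhere dense set has holes near each of its points. In a porous set, the holes are also comparable in size to their distance from the point. This is a fixed-ratio version of the notion familiar in analysis (see Zajíček 2005).

**Theorem 6.2.** *The following are equivalent for any problem.*

1. *Some fine-graining has a stable, maximal prior.*
2. *$X$ is covered by countably many closed sets, each included in some $X_h$, and each either open or porous.*

For methods, the same proof works with "nowhere dense" in place of "porous", and such a cover exists whenever a maximal method does (appendix A.4). That is a small variation on the refinement results of Baltag, Gierasimczuk, and Smets (2015). So, taken literally, Lin's question has a negative answer for methods. For priors it has a positive one.

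**Corollary 6.3.** *Modify the two-step raven problem so that $X_{\rm No}$ contains only the streams in which `-` occurs. This problem has a stable prior and a maximal prior, but no fine-graining has a prior that is both.*

*Proof.* Every node is compatible with No, so there is a prior concentrated on No, and it is stable. Since $M^*$ converges everywhere, proposition 3.5 gives a maximal prior.

The compact set $X_{\rm Yes}$ has empty interior and is disjoint from $X_{\rm No}$. Condition 2 would therefore make it a countable union of closed porous sets. By the Baire category theorem, one of these includes a nonempty set $X_{\rm Yes}\cap[\sigma]$, where $\sigma$ ends a block. Its porosity fails at $\sigma0^\omega$. □

The second remedy leaves the hypotheses alone. Given a **schedule** $1\le n_1<n_2<\cdots$, the **batched problem** has the same states, but its nodes are the old nodes of lengths $n_1,n_2,\ldots$. The topology is unchanged.

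**Theorem 6.4.** *Suppose that there are finitely many nodes of each length, and that $M$ is stable and converges almost everywhere. Then, for some schedule, the batched problem has a stable prior whose domain includes that of $M$.*

The finiteness assumption cannot be dropped (example B.2).

## 7 Conclusion

Stability asks more of credence than of conjecture, and the excess is exactly severity and balance. Both depend on how information is divided into steps. So problems with the same empirical topology can differ in which ideals a Bayesian can achieve. To justify induction in the two-step problem by appeal to stability, a learning-theoretic Bayesian has to change something: presuppose that tests will keep coming, evaluate credences only at selected times, or weaken stability itself.

## 8 References

Baltag, A., N. Gierasimczuk, and S. Smets (2015) "On the Solvability of Inductive Problems: A Study in Epistemic Topology", *Proceedings of TARK 2015*, arXiv:1606.07518.

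Godfrey-Smith, P. (2003) *Theory and Reality*, University of Chicago Press.

Horwich, P. (1982) *Probability and Evidence*, Cambridge University Press.

Juhl, C. (1993) "Bayesianism and Reliable Scientific Inquiry", *Philosophy of Science* 60: 302–319.

Lin, H. (2022) "Modes of Convergence to the Truth: Steps toward a Better Epistemology of Induction", *Review of Symbolic Logic* 15: 277–310.

Mierzewski, K. (2025) "Probabilistically Stable Revision and Comparative Probability: A Representation Theorem and Applications", arXiv:2509.02495.

Osherson, D., M. Stob, and S. Weinstein (1988) "Mechanical Learners Pay a Price for Bayesianism", *Journal of Symbolic Logic* 53: 1245–1251.

Popper, K. (1959) *The Logic of Scientific Discovery*, Hutchinson.

Shmaya, E. and L. Yariv (2016) "Experiments on Decisions under Uncertainty: A Theoretical Framework", *American Economic Review* 106: 1775–1801.

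Zajíček, L. (2005) "On σ-Porous Sets in Abstract Spaces", *Abstract and Applied Analysis* 2005: 509–534.

## A Proofs

For a finite measure $Q$ on $\mathcal S$, write $Q(h,\tau)$ for the mass of the states that make $h$ true and pass through $\tau$. Write $Q(h,Z)$ similarly when $Z$ is a Borel set of streams.

### A.1 The Idea behind Theorem 4.4

Necessity is an averaging argument. For sufficiency, I prescribe the odds against the current conjecture: they are halved at each test, and vanish when the conjecture becomes irrefutable. Severity makes it possible to realize these odds by placing mass on the refuting nodes.

The difficulty lies with silent nodes. Mass placed on a conjecture must be offset by mass elsewhere, which may itself need offsetting, without end. I therefore work with a cone of measures that satisfy the required inequalities weakly. I show that it has nonzero members wherever they are needed, then that each required strict inequality holds for some member. A countable mixture satisfies all of them at once.

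### A.2 Necessity

Let $M=M_P$ with $P$ stable. Consistency, stability, and severity have been established, and balance is trivial if $M$ is never silent. So assume that $M$ converges almost everywhere, which makes $\mathcal H$ countable. Suppose that $\sigma$ is silent, that $h$ is output at a child of $\sigma$, and that (B1)–(B3) all fail.

Let $D$ be the set of minimal proper extensions of $\sigma$ that are either nonsilent or compatible with at most one rival of $h$. The parent of any $\tau\in D$ is either $\sigma$ or a member of $U(\sigma)$ compatible with two rivals. Since (B1) and (B2) fail, $M(\tau)$ is not a rival of $h$. So either $M(\tau)=h$, or $\tau$ is silent and compatible with at most one rival. In both cases $P(h\mid\tau)\ge1/2$. The inequality is strict at the given child, which belongs to $D$.

Let $Z$ be the closed set of streams through $\sigma$ that avoid $D$. They are silent from $\sigma$ on. I claim that $P(h,Z)\ge P(Z)/2$. If $M$ is maximal, $Z$ is empty by proposition 3.5.

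Otherwise the sets $X_g$ are Borel. Let $\nu$ be the marginal of $P$ on $X$, and let $f_g$ be the density of $P(g,\cdot)$ with respect to $\nu$. For $\nu$-almost every $x$:

- $\sum_g f_g(x)=1$;
- $f_g(x)=0$ whenever $x\notin X_g$;
- $P(g\mid x|n)\to f_g(x)$ for every $g$.

The last statement is Lévy's theorem that $\mathbb E[f\mid\mathcal F_n]\to f$ almost surely, for integrable $f$ measurable with respect to the $\sigma$-algebra generated by the filtration $(\mathcal F_n)$.

For such an $x$ in $Z$, silence gives $f_g(x)\le1/2$ for all $g$. The failure of (B3) leaves at most one rival with $f_g(x)>0$. Hence $f_h(x)\ge1/2$, and integration proves the claim.

Adding the contributions of $D$ and $Z$ gives $P(h\mid\sigma)>1/2$. This contradicts the silence of $\sigma$. □

### A.3 Sufficiency

Let $M$ satisfy the assumptions of part 1. Forcing will be used only when silent nodes exist, in which case $M$ converges almost everywhere.

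A **start** is a nonsilent node that has length one or whose parent has a different output. The **reign** $R_\rho$ of a start $\rho$ consists of the nodes $\tau\succeq\rho$ compatible with $M(\rho)$. An **exit** of $\rho$ is a node outside $R_\rho$ whose parent is in $R_\rho$. A node is **free** if it is silent or a start. Consistency and stability imply the following:

- $M$ is constant on each reign, and the reigns partition the nonsilent nodes.
- The only free node in $R_\rho$ is $\rho$.
- Every extension of $\rho$ outside $R_\rho$ extends exactly one exit of $\rho$.
- The free nodes are exactly the nodes of length one, the exits, and the children of silent nodes.

For each start $\rho$, with $h=M(\rho)$, fix a probability measure $\mu_\rho$ concentrated on $h$-states through $\rho$, with $\mu_\rho(\tau)>0$ for all $\tau\in R_\rho$. A countable mixture of point masses will do.

For $\tau\in R_\rho$, let $t(\tau)$ count the nodes $\pi$ with $\rho\preceq\pi\prec\tau$ that test $h$. Put
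$$o_\rho(\tau)=\begin{cases}2^{-t(\tau)}&\text{if $h$ is refutable at $\tau$,}\\0&\text{otherwise.}\end{cases}$$

**Lemma A.1.** *Along every $x\in X_h\cap[\rho]$, the function $o_\rho$ is nonincreasing and tends to $0$. If $h$ is refutable at $\rho$, there are positive weights $w_\rho(\xi)$ on the exits of $\rho$, summing to $1$, such that*
$$\sum_{\xi\succ\tau}w_\rho(\xi)=o_\rho(\tau)\mu_\rho(\tau)\qquad(\tau\in R_\rho).\tag{1}$$

*Proof.* Drop the subscript $\rho$. Irrefutability passes to extensions, so $o$ is nonincreasing. If $h$ stays refutable along $x$, severity supplies infinitely many tests. So $o(x|n)\to0$ in either case.

For $\tau\in R$ put
$$d(\tau)=o(\tau)\mu(\tau)-\sum_{\tau'}o(\tau')\mu(\tau'),$$
where $\tau'$ ranges over the children of $\tau$ in $R$. Note that $\sum_{\tau'}\mu(\tau')=\mu(\tau)$.

If $\tau$ tests $h$, then $o(\tau)>0$ and $o(\tau')\le o(\tau)/2$, so $d(\tau)>0$. If $h$ is irrefutable at $\tau$, then $d(\tau)=0$. In the remaining case, apply severity at $\tau$ to a stream in $X_h$ through any child $\tau'$. The resulting test occurs at or after $\tau'$, so $h$ is refutable at $\tau'$. Hence $o(\tau')=o(\tau)$ for every child, and $d(\tau)=0$.

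So $d(\tau)$ is positive exactly when $\tau$ has exits among its children. Divide $d(\tau)$ among those exits in positive shares to define $w$. For $n>|\tau|$, telescoping gives
$$\sum_{\pi\in R,\ \pi\succeq\tau,\ |\pi|<n}d(\pi)=o(\tau)\mu(\tau)-\int_{x\in[\tau]}o(x|n)\,d\mu .$$
The integral tends to $0$ by bounded convergence. This proves (1), and taking $\tau=\rho$ gives total weight $1$. □

**Definition A.2.** A finite measure $Q$ is **admissible at** a free node $\sigma$ if it is concentrated on the states through $\sigma$ and satisfies the following requirements.

- (A1) At each silent $\pi\succeq\sigma$: $Q(g,\pi)\le Q(\pi)/2$ for every $g$.
- (A2) At each start $\rho\succeq\sigma$, with $h=M(\rho)$: there are $\alpha\ge\beta\ge0$ such that, for all $\tau\in R_\rho$,
$$Q(h,\tau)=\alpha\,\mu_\rho(\tau),\qquad Q(\tau)-Q(h,\tau)=\beta\,o_\rho(\tau)\mu_\rho(\tau).$$

Take $\beta=0$ when $h$ is irrefutable at $\rho$. Call $Q$ **strict at** $\rho$ if $\alpha>\beta$, and **neutral** if $Q(g)\le Q(\mathcal S)/2$ for every $g$.

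The measure $\mu_\rho$ is admissible and strict at $\rho$. A measure admissible at a silent node is neutral. For silent $\sigma$, let $B(\sigma)$ be the set of nonsilent children of members of $U(\sigma)$. These are all starts. I will use three ways of building measures.

*(Sums)* Each requirement is preserved by countable nonnegative combinations of finite total mass. A combination of measures satisfying (A2) at $\rho$ is strict there if some term with positive coefficient is.

*(Silent steps)* Let $\sigma$ be silent and let $Q$ be admissible at $\tau\in U(\sigma)\cup B(\sigma)$. Nodes incomparable with $\tau$ have mass zero. So $Q$ meets every requirement for admissibility at $\sigma$ except possibly (A1) at nodes $\pi$ with $\sigma\preceq\pi\prec\tau$. It meets those too if it is neutral. Likewise, a neutral sum of measures, each admissible at $\sigma$ or at a child of $\sigma$, is admissible at $\sigma$.

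*(Filling)* Let $\rho$ be a start whose output is refutable at $\rho$. For each exit $\xi$, let $Q_\xi$ be a probability measure concentrated on the states through $\xi$. Then
$$\tfrac12\mu_\rho+\tfrac12\sum_\xi w_\rho(\xi)\,Q_\xi\tag{2}$$
is a probability measure giving $M(\rho)$ exactly $1/2$, so it is neutral. By (1), it satisfies (A2) at $\rho$ with $\alpha=\beta=1/2$. On the states through $\xi$ it is a positive multiple of $Q_\xi$. So it is admissible at $\rho$ if each $Q_\xi$ is admissible at $\xi$.

**Lemma A.3.** *Every free node $\sigma$ has an admissible probability measure $Q_\sigma$.*

*Proof.* For a start, take $\mu_\sigma$. For silent $\sigma$, use the first case that applies.

*Case (i): some member of $U(\sigma)$ has children $\eta,\eta'$ at which different hypotheses are output.* Take $(\mu_\eta+\mu_{\eta'})/2$.

*Case (ii): some stream $x$ through $\sigma$, silent from $\sigma$ on, lies in $X_g\cap X_{g'}$ with $g\ne g'$.* Put mass $1/2$ on each of $(g,x)$ and $(g',x)$.

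*Case (iii): at every $\eta\in B(\sigma)$, the output is irrefutable.* Let $\tau\in U(\sigma)$. Every $g$ compatible with $\tau$ is output at a member of $B(\tau)$. Indeed, forcing gives an extension with output $g$. The first nonsilent node on the way has an irrefutable output, which stability preserves, so that output is $g$.

Since cases (i) and (ii) fail, so do (B1) and (B3) throughout $U(\sigma)$. Hence the parent $\pi$ of any $\eta\in B(\sigma)$ satisfies (B2) for $M(\eta)$, with a witness properly extending $\pi$. So $\pi$ has a silent child and is compatible with at least three hypotheses. Every $\tau\in U(\sigma)$ is an initial segment of such a parent. Therefore at least three hypotheses are output on each $B(\tau)$.

Put $\tau_0=\sigma$. Given $\tau_k\in U(\sigma)$, choose $\eta_k\in B(\tau_k)$ whose output differs from those at $\eta_{k-1}$ and $\eta_{k-2}$, where these exist. Let $\tau_{k+1}$ be a silent sibling of $\eta_k$. Set
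$$Q_\sigma=\tfrac13\sum_{k\ge0}(2/3)^k\mu_{\eta_k}.$$
Only (A1) needs checking, at silent nodes $\pi$ that precede some $\eta_k$. If $\pi\prec\eta_k$, then $\pi\prec\eta_{k+1}$, so the indices contributing mass to $\pi$ form a final segment of $\mathbb N$. Indices with the same output are at least three apart. Hence, for every $g$,
$$\frac{Q_\sigma(g,\pi)}{Q_\sigma(\pi)}\le\frac{\sum_{j\ge0}(2/3)^{3j}}{\sum_{j\ge0}(2/3)^j}=\frac9{19}<\frac12 .$$

*Case (iv): the output at some $\eta\in B(\sigma)$ is refutable.* Fix such an $\eta$ and require
$$Q_\sigma=\tfrac12\mu_\eta+\tfrac12\sum_\xi w_\eta(\xi)\,Q_\xi .\tag{3}$$
The exits $\xi$ may themselves fall under this case, so these equations must be solved simultaneously. Consider the families $(Q_\sigma)$ of probability measures, indexed by free nodes, with $Q_\sigma$ concentrated on the states through $\sigma$. They form a nonempty complete metric space under the supremum of total variation distances. The fixed choices above, together with the right sides of (3), define a contraction with factor $1/2$. Take its fixed point.

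It remains to verify, for $\sigma$ in case (iv), the requirement on $Q_\sigma$ at each free $\pi\succeq\sigma$. Use induction on $|\pi|-|\sigma|$, simultaneously for all such $\sigma$. If $\pi$ extends an exit $\xi$ of $\eta$, the requirement is inherited from $Q_\xi$, since $|\pi|-|\xi|<|\pi|-|\sigma|$. Otherwise $\pi$ equals $\eta$, precedes $\eta$, or has mass zero. The first two possibilities are covered by the facts that (2) satisfies (A2) at its start and is neutral. Neither fact requires the $Q_\xi$ to be admissible. □

**Lemma A.4.** *Suppose that $M$ converges almost everywhere. If a free node $\sigma$ is compatible with $g$, some measure admissible at $\sigma$ gives $g$ positive mass. If $M(\sigma)\ne g$, it can be chosen neutral.*

*Proof.* By forcing, there is a path from $\sigma$ to an extension with output $g$. Use induction on the least length of such a path. If $M(\sigma)=g$, take $\mu_\sigma$.

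If $\sigma$ is a start with another output, the path passes through an exit $\xi$. Apply (2), using the normalized measure from the induction hypothesis at $\xi$ and lemma A.3 at the other exits.

If $\sigma$ is silent, let $\tau$ be the next node on the path. When $M(\tau)\ne g$, the induction hypothesis gives a neutral measure at $\tau$, which is admissible at $\sigma$. When $M(\tau)=g$, take $Q_\sigma$ if $Q_\sigma(g)>0$. Otherwise take $Q_\sigma+\mu_\tau$, which is neutral. □

**Lemma A.5.** *If a start $\rho$ has a silent parent $\sigma$, some measure admissible at $\sigma$ is strict at $\rho$.*

*Proof.* Let $h=M(\rho)$ and apply balance. If (B1) holds at a child $\eta$, take $\mu_\rho+\mu_\eta$.

In the other cases it suffices to find $Q$ admissible at $\sigma$ with $Q(h)<Q(\mathcal S)/2$. For then $Q+\varepsilon\mu_\rho$ is neutral for small $\varepsilon>0$, and strict at $\rho$.

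Under (B3), put equal masses on the two rival states with the given stream.

Under (B2), let $\tau$ be the witness, and let $\eta$ be a child of $\tau$ whose output is a rival $g$. Some further rival $g'\ne g$ is compatible with $\tau$. By lemma A.4, choose a probability measure $Q$ admissible at $\tau$ with $Q(g')>0$. It is also admissible at $\sigma$, so we are done if $Q(h)<1/2$. Otherwise $Q(h)=1/2$, and hence $Q(g)<1/2$. For small $\delta>0$, the measure $Q+\delta\mu_\eta$ is then neutral, so it is admissible at $\tau$ and at $\sigma$. It gives $h$ less than half of its mass. □

*Completion of the proof.* Fix a start $\rho$. I construct a measure that is strict at $\rho$ and admissible at the length-one initial segment of $\rho$. If $\rho$ has a silent parent, begin with the neutral measure of lemma A.5. Otherwise $\rho$ has length one or is an exit, and we begin with $\mu_\rho$.

Now move to shorter free nodes. If the current node is an exit, normalize the measure and insert it into (2), filling the other exits by lemma A.3. If the current node has a silent parent, take a silent step. Each move preserves strictness at $\rho$ and produces a neutral measure, so neutrality is available whenever a silent step is needed. After finitely many moves we reach length one. Normalize the result and call it $P_\rho$.

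Let $P$ be a convex combination of all the $P_\rho$ with positive coefficients. It satisfies (A1) at every silent node, and (A2) with $\alpha>\beta$ at every start. Every node lies in a reign or, by forcing, has a start among its extensions. So every node has positive probability, and $P$ is a prior.

At silent nodes no hypothesis exceeds $1/2$. On the reign of a start $\rho$ with output $h$,
$$P(h\mid\tau)=\frac{\alpha}{\alpha+\beta\,o_\rho(\tau)}>\frac12 .$$
Thus $M_P=M$. By lemma A.1, this posterior is nondecreasing and tends to $1$ along every stream in $X_h\cap[\rho]$. So $P$ is stable. □

### A.4 The Remaining Proofs

*Proof of Proposition 3.5.* List the nodes as $\sigma_1,\sigma_2,\ldots$, each after its proper initial segments. Choose a state $s_i$ through $\sigma_i$ as follows. If possible, take one in the domain of $M$ that makes $M(\sigma_i)$ true. Otherwise take any stream through $\sigma_i$, and a state with that stream, preferring one in the domain. A domain contains at most one state per stream. So a state in the domain that shares its stream with $s_i$ equals $s_i$.

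Let $P$ be proportional to $\sum_i\delta_{s_i}/i!$, and let $(h,x)$ lie in the domain of $M$. For all but finitely many initial segments $\sigma_j$ of $x$, the state $s_j$ makes $h$ true. The exceptional states have streams different from $x$.

Write $x|n=\sigma_i$. If $s_j$ passes through $\sigma_i$, then $\sigma_j$ is comparable with $\sigma_i$. So, for large $n$, any such $s_j$ that makes $h$ false has $\sigma_j\succ\sigma_i$, and hence $j>i$. The odds against $h$ at $x|n$ are then at most $\sum_{j>i}i!/j!\le1/i$, which tends to $0$.

For the second claim, a domain containing a state for every stream cannot be enlarged. Suppose that the domain of a method contains no state with stream $x$. Choose $(h,x)\in\mathcal S$ and reset the outputs along $x$ to $h$. This changes only finitely many outputs on any other stream, so it enlarges the domain. For a prior $P$, make the same change to $M_P$ and apply the first claim. □

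*Proof of Theorem 6.2.* (1 ⇒ 2) Let $P$ be a stable, maximal prior for a fine-graining. For each $\sigma$ at which $M_P$ outputs a cell $h$, let $C_\sigma$ be the closure of $X_h\cap[\sigma]$ in $X$. By stability, $M_P$ converges to $h$ on every stream in $C_\sigma$. Proposition 3.5 then implies that $C_\sigma\subseteq X_h$ and that the sets $C_\sigma$ cover $X$.

The interior of $C_\sigma$ is a countable union of cylinders, which are closed and open. Let $x$ lie on the boundary of $C_\sigma$. Then $h$ is refutable at every $x|n$ with $n\ge|\sigma|$, since otherwise $[x|n]\subseteq C_\sigma$. By severity, infinitely many $x|n$ test $h$. So the boundary is closed and porous.

(2 ⇒ 1) Split the open members of the cover into cylinders. List the resulting cover as $C_0,C_1,\ldots$, with $C_k\subseteq X_{h_k}$. Mark nodes recursively, beginning with all nodes of length one. For a marked $\rho$, let $k(\rho)$ be the least $k$ such that $C_k$ meets $[\rho]$, and put $A_\rho=C_{k(\rho)}\cap[\rho]$. Then mark the minimal $\xi\succ\rho$ for which $[\xi]$ misses $A_\rho$. Each has $k(\xi)>k(\rho)$.

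A stream in $C_k$ passes only through marked nodes with $k(\rho)\le k$, so it has a last marked node $\rho$. Since $A_\rho$ is closed, the stream belongs to $A_\rho$. Conversely, $\rho$ is the last marked node on every stream in $A_\rho$. So the sets $A_\rho$ partition $X$.

Partition each $X_h$ into the sets $A_\rho$ with $h_{k(\rho)}=h$, together with the remainder if it is nonempty. Let $M$ output the cell $A_\rho$ of the latest marked node $\rho$. This method is consistent, stable, maximal, and never silent.

To check severity, suppose that $M(\sigma)=A_\rho$ is refutable at $\sigma$, and let $x\in A_\rho\cap[\sigma]$. If $C_{k(\rho)}$ is porous, then so is $A_\rho$, and $x$ passes through infinitely many tests. Otherwise $A_\rho$ is a cylinder $[\tau]$. Choose $y\in[\sigma]\setminus[\tau]$. The longest common initial segment of $x$ and $y$ has a length $m$ with $|\sigma|\le m<|\tau|$. Its child $y|(m+1)$ is incompatible with $A_\rho$, so $x|m$ is a test.

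Theorem 4.4 now gives a stable prior with the same domain as $M$. It is maximal by proposition 3.5. □

For methods the severity check is unnecessary, so any countable cover by closed subsets of the $X_h$ suffices. A maximal method $M$ supplies one: for each nonsilent $\sigma$, take the streams through $\sigma$ on which $M$ never again changes its output. Splitting each such set into cylinders and its nowhere dense boundary gives the comparison made in section 6.

*Proof of Theorem 6.4.* Replace incompatible outputs of $M$ by $?$. Then, at each node compatible with only one hypothesis, output that hypothesis. The resulting method, still called $M$, is consistent and stable, and its domain has not shrunk.

Put $n_1=1$. Choose $n_{k+1}>n_k$ so that the following hold for every $\sigma$ of length $n_k$:

- If $M(\sigma)$ is a hypothesis refutable at $\sigma$, it is incompatible with some extension of $\sigma$ of length $n_{k+1}$.
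- If $\sigma$ is silent, two different hypotheses are output at extensions of $\sigma$ of length $n_{k+1}$.

For each $\sigma$, these conditions hold at all sufficiently large lengths. For the second, apply forcing to two compatible hypotheses and prolong the resulting outputs by stability. There are finitely many $\sigma$ of length $n_k$, so the choice is possible.

Restrict $M$ to the scheduled lengths. The restriction is consistent, stable, and almost everywhere convergent. The first condition makes it severe in the batched problem, and the second makes it balanced by (B1). Apply theorem 4.4. □

## B Further Examples and Open Questions

Balance can fail even when the truth is certain to be verified.

**Example B.1.** Fix $k\ge2$. Given that a binary stream contains a $1$, what is the position of the first $1$, modulo $k$? Let $M$ stay silent until a $1$ appears, and then announce the answer. It is consistent, stable, severe, and everywhere convergent.

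Any stable prior has $M_P=M$. The two clearly agree once a $1$ has appeared. Suppose that $M_P(0^n)=h$. Then $M_P(0^m)=h$ for some $m\ge n$ with $m+1\equiv h\pmod k$. But $h$ is refutable at $0^m$ and is not tested from there on along $0^m1^\omega$, contradicting lemma 4.2.

At each node $0^n$, conditions (B1) and (B3) fail for $M$, while (B2) holds exactly when $k\ge3$. So for $k\ge3$ there is a stable prior that converges everywhere, and for $k=2$ there is no stable prior at all.

**Example B.2.** Let the data be `-` and the natural numbers, where a datum $m$ guarantees that `-` is not among the next $m$ data. Will `-` ever occur? The method that answers "never" until refuted is stable and converges everywhere.

Fix any schedule. A stable, almost everywhere convergent prior for the batched problem must believe "never" at some node. Continue that node without `-`, presenting the datum $n_{j+1}-n_j$ at each later scheduled position $n_j$. From then on, "never" remains refutable but is never tested. This contradicts lemma 4.2, so theorem 6.4 fails without its finiteness assumption.

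Two questions remain open here. First, the proof of lemma 4.2 works for any belief threshold below $1$, and for finitely additive priors when each node has finitely many children. But balance is tied to the threshold $1/2$, and my proof of its necessity uses countable additivity. What replaces it when either is changed? Second, which methods become representable if credence in a believed truth may fall by an arbitrarily small total amount?
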